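\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm, algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\title{Designing Direct and Reachable Routes:\\ Central Paths with Bounded Detours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transit route should reach many people without taking any passenger far out of their way. Polynomial-time algorithms for the $k$-step-central path meet the second demand by forbidding detours altogether. We allow them: a path is \emph{$\alpha$-direct} if every trip along it is at most $\alpha$ times as long as the shortest possible trip. On any unweighted graph with $n$ nodes, directed or undirected, we find a $(1+\varepsilon)\alpha$-direct path whose $k$-step reach centrality is at least that of every $\alpha$-direct path. The algorithm is deterministic and takes $n^{O(\alpha/\varepsilon+\alpha k)}$ time, which is polynomial for fixed $\alpha$, $\varepsilon$ and $k$. On undirected graphs, it also handles arbitrary positive edge lengths and unbounded $k$ in polynomial time, provided that reach is measured by length and may be extended by a fixed factor $1+\delta$. The slack $\varepsilon$ is necessary: without it, the problem is NP-hard for every fixed $\alpha>1$, even when $k=1$. Under the Exponential Time Hypothesis, the exponent cannot be sublinear in $1/\varepsilon$ or, on directed graphs, in $\alpha$. The main step shows that every path can be cut at an edge around which its shape, at all scales simultaneously, has an approximate description with logarithmically many bits. For fixed $\alpha$ and with the same slack, we also match the optimal cost in the shortest smooth path problem and the optimal number of outliers in embeddings into the line.
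\end{abstract}

\section{Introduction}

\subsection{Motivation}

A planner who bends a route towards one more neighbourhood gains passengers there and delays those already on board. \citet{PM2026} model this conflict by searching among the shortest paths of a network for one with the most nodes within $k$ steps. They show that, for fixed $k$, this can be done in polynomial time on unweighted graphs.

Their model sits at one end of the trade-off, and the coverage lost there can be arbitrarily large. Take junctions $v_0,\dots,v_m$ and join each consecutive pair by a main road of length $2\mu$ and a side road of length $2\mu+1$, where $\mu>k$. Place a settlement in the middle of each side road. A shortest path serves at most two settlements. The route along the side roads serves all $m$, and it lengthens no trip by more than a factor $1+1/(2\mu)$.

We therefore let the planner choose a detour limit $\alpha\geq1$, and require every trip on the route to be at most $\alpha$ times as long as the distance between its ends. The limit applies to all pairs of nodes on the route, so it protects passengers on short trips as well as those travelling between the termini. The value $\alpha=1$ gives the shortest paths, and a sufficiently large $\alpha$ gives all paths. We ask how much of this range is tractable.

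\subsection{Related literature and problem complexity}

Both ends of the range have been studied. \citet{Matsypura2023} show that degree centrality can be maximised in polynomial time over shortest paths, and that it is NP-hard to maximise over induced paths, simple paths, trails or walks. \citet{PM2025} treat further centrality measures of shortest paths. The algorithm of \citet{PM2026} for $k$-step reach takes $n^{2k+O(1)}$ time. It sweeps through the breadth-first layers and keeps one partial path for each choice of the last $2k$ nodes. For the shortest path of minimum eccentricity, \citet{DL2017} prove NP-hardness and give a $2$-approximation.

A sweep of this kind does not extend to $\alpha>1$. The route may return to a layer it has left, and the detour limit constrains pairs of nodes that are arbitrarily far apart on it. Whether a partial route can be continued thus depends on its whole history.

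In route planning, the least $\alpha$ for which a path is $\alpha$-direct is known as its \emph{uniformly bounded stretch} \citep{Abraham2013}. \citet{Delling2018} introduce the \emph{shortest smooth path} problem, which asks for a fastest path under current traffic subject to a limit on this stretch. \citet{Zeitz2022} proves that the problem is strongly NP-complete and gives practical exact and heuristic algorithms. \citet{Chen2026} study how to cover \emph{all} nodes with a few quasi-shortest paths, which is possible only in graphs of bounded treewidth.

The closest earlier techniques concern metric embeddings, since an $\alpha$-direct path through all points of a metric is an embedding into the line with distortion at most $\alpha$. \citet{NR2015, NR2017} describe partial embeddings at geometrically increasing scales. They obtain an approximation scheme when the distortion is constant, the ratio between the largest and smallest distances is polynomial, and the target has bounded treewidth and doubling dimension. There, a point has only boundedly many distinguishable locations at each scale. In our problem the route must be \emph{selected} from an arbitrary network, and there can be $\Omega(n)$ such locations. Recording them at logarithmically many scales gives only quasi-polynomial time.

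\subsection{Our contributions and structure of the paper}

We show that every constant detour limit is tractable, up to an arbitrarily small fixed violation of the limit and with no loss of coverage. The result needs no structural assumption on the network, and one-way streets are allowed when $k$ is fixed. To our knowledge, no polynomial-time algorithm with this guarantee was known for any $\alpha>1$.

The main new ingredient is a counting argument. A landmark on the route can be named with a number of bits that reflects how fast the network grows around it at the relevant scale. Although each scale may cost $\log n$ bits, the costs telescope on average along the route. Consequently, the route can be cut at an edge where all scales together cost $O((\alpha/\varepsilon)\log n)$ bits. The telescoping of volume ratios is familiar from random metric partitions \citep{FRT2004, MN2007}. We use it to bound the number of states of a dynamic program, with a notion of volume that also works for directed graphs. Coverage is handled by the pruning idea of \citet{PM2026}.

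Section~\ref{sec:definition} defines the problem. Section~\ref{sec:gates} introduces gates, which certify that two direct paths can be joined, and Section~\ref{sec:few} proves that polynomially many gates suffice. Section~\ref{sec:algorithm} presents the algorithm and our main results, Theorems~\ref{thm:general} and~\ref{thm:central}. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:connections} derives consequences for closeness centrality, smooth paths and embeddings with outliers, and Section~\ref{sec:conclusion} closes with open questions.

\section{Problem definition and notation}\label{sec:definition}

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, at least one edge, and positive integer edge lengths $\ell(e)$. An undirected graph is treated as a directed graph with two opposite edges of equal length in place of each edge. We write $d(x,y)\in[0,\infty]$ for the distance from $x$ to $y$. All numerical inputs are rational and logarithms are to base two. The notation $O^*(\cdot)$ hides a factor polynomial in the encoding length of the input.

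A path $P=\langle p_0,\dots,p_m\rangle$ has distinct nodes. We denote its number of nodes by $|P|$, its length by $\ell(P)$, and the length of its subpath from $x$ to $y$ by $\ell_P(x,y)$. For $\alpha\geq1$, the path is \emph{$\alpha$-direct} if
\[
\ell_P(x,y)\leq\alpha\, d(x,y)\qquad\text{whenever $x$ comes before $y$ on $P$.}
\]
For a set $A$ of nodes, let
\[
\mathcal N_k[A]=\{v\in V: d(v,x)\leq k\text{ and }d(x,v)\leq k\text{ for some }x\in A\}.
\]
Given populations $w(v)\geq0$, the \emph{closed} and \emph{open $k$-step reach centralities} of $P$ are $C_k[P]=w(\mathcal N_k[P])$ and $C_k(P)=C_k[P]-w(P)$. We study the problem
\begin{equation}\label{eq:problem}
\max_P\{C_k(P): P\text{ is an $\alpha$-direct path in }G\}.
\end{equation}
On an undirected graph with unit lengths and populations, the case $\alpha=1$ is the problem of \citet{PM2026}. When edges have lengths, we measure reach by length. This differs from their NP-hard weighted variant, in which reach is counted in hops.

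It is convenient to solve a more general problem. Fix a catchment radius $\rho\geq0$, a stop spacing $\gamma>0$, and rewards $b$ of arbitrary sign on the nodes and edges. A \emph{line} is a path on which some nodes are marked as \emph{stops}, such that $d(x,y)\geq\gamma$ whenever $y$ is the next stop after $x$. The \emph{value} of a line $P$ is
\[
\val(P)=b(P)+w\bigl(\mathcal N_\rho[\text{stops of }P]\bigr),
\]
where $b(P)$ is the total reward of its nodes and edges.

Given $\varepsilon\in(0,1]$, we use the constants
\[
\eta=\varepsilon/7,\quad \lambda=1+6\eta,\quad \lambda'=1+7\eta,\quad \beta=\lambda'\alpha=(1+\varepsilon)\alpha,\quad M=\lceil6\beta/\eta\rceil .
\]
Note that $M=O(\alpha/\varepsilon)$. If $M>n$, all lines can be enumerated in $n^{O(M)}$ time, so we assume that $M\leq n$.

\section{Joining direct paths}\label{sec:gates}

Our algorithm builds routes by joining shorter ones. A join must respect the detour limit for every trip across the joining edge. We ensure this with two functions that prescribe how far from that edge, along the route, each node may be visited.

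A \emph{gate} is a triple $g=(e,T^-,T^+)$, where $e=(u,v)\in E$ and $T^-,T^+\colon V\to\mathbb Q\cup\{-\infty\}$. A path $Q$ \emph{precedes} $g$ if it ends at $u$ and
\[
\ell_Q(x,u)+\ell(e)/2\leq T^-(x)\qquad\text{for all }x\in Q.
\]
It \emph{follows} $g$ if it starts at $v$ and
\[
\ell(e)/2+\ell_Q(v,x)\leq T^+(x)\qquad\text{for all }x\in Q.
\]

Let $H$ be a path containing $e$, and let $\tau(p)$ be the length of $H$ up to its node $p$. Deleting $e$ leaves a path $H^-$ that ends at $u$ and a path $H^+$ that starts at $v$. Let $c=\tau(u)+\ell(e)/2$ be the position of the midpoint of $e$. For $a\in\{\lambda,\lambda'\}$ and $x\in V$, define
\begin{align*}
\Phi_a^-(x)&=\max_{p\in H^-}\{a(c-\tau(p))-\beta d(p,x)\},\\
\Phi_a^+(x)&=\max_{p\in H^+}\{a(\tau(p)-c)-\beta d(x,p)\}.
\end{align*}
These are directed forms of the Lipschitz extension formula of \citet{McShane1934}. We say that $g$ \emph{fits} $H$ if $e$ is an edge of $H$ and
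\begin{equation}\label{eq:fit}
\tfrac16\ell(H)\leq c\leq\tfrac56\ell(H),\qquad
\Phi^-_\lambda\leq T^-\leq\Phi^-_{\lambda'},\qquad
\Phi^+_\lambda\leq T^+\leq\Phi^+_{\lambda'}.
\end{equation}
In that case the one-node path $\langle u\rangle$ precedes $g$ and $\langle v\rangle$ follows $g$, by the lower bounds on $T^\pm$.

\begin{lemma}\label{lem:join}
Let $g=(e,T^-,T^+)$ fit an $\alpha$-direct path $H$. If $Q_1$ precedes $g$, $Q_2$ follows $g$, and both are $\beta$-direct, then their concatenation $Q_1eQ_2$ is a $\beta$-direct path.
\end{lemma}
\begin{proof}
Let $x\in Q_1$ and $y\in Q_2$, and let $p$ and $p'$ attain the maxima in $\Phi^-_{\lambda'}(x)$ and $\Phi^+_{\lambda'}(y)$. Both maxima are positive, so $d(p,x)$ and $d(y,p')$ are finite. We have
\begin{align*}
\ell_{Q_1}(x,u)+\ell(e)+\ell_{Q_2}(v,y)
&\leq\lambda'(\tau(p')-\tau(p))-\beta d(p,x)-\beta d(y,p')\\
&\leq\beta\bigl(d(p,p')-d(p,x)-d(y,p')\bigr)\leq\beta d(x,y).
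\end{align*}
The left-hand side is positive, so $x\neq y$. Hence the concatenation is a path, and it is $\beta$-direct.
\end{proof}

The next lemma shows that the errors made at successive joins do not accumulate.

\begin{lemma}\label{lem:inherit}
In the setting of Lemma~\ref{lem:join}, let $Q=Q_1eQ_2$ and assume that $\ell(Q_1)\leq(1+\eta)\ell(H^-)$ and $\ell(Q_2)\leq(1+\eta)\ell(H^+)$. Let $\bar g$ be a gate that fits a path $\bar H$.
\begin{enumerate}
\item[(a)] If $H$ is a final subpath of $\bar H^-$ and $Q_2$ precedes $\bar g$, then $Q$ precedes $\bar g$.
\item[(b)] If $H$ is an initial subpath of $\bar H^+$ and $Q_1$ follows $\bar g$, then $Q$ follows $\bar g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reversing all edges interchanges the two statements, so we prove (a). We put bars on the objects associated with $\bar g$ and measure all positions along $\bar H$. The required inequality already holds at the nodes of $Q_2$. Let $x\in Q_1$, let $p\in H^-$ attain $\Phi^-_{\lambda'}(x)$, and put $A=c-\tau(p)$ and $B=\bar c-c$. By \eqref{eq:fit}, $A\leq\frac56\ell(H)\leq5B$. Since $B=\ell(e)/2+\ell(H^+)+\ell(\bar e)/2$, we obtain
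\begin{align*}
\ell_Q(x,\bar u)+\ell(\bar e)/2
&\leq T^-(x)+(1+\eta)B\\
&\leq\lambda'A+(1+\eta)B-\beta d(p,x)\\
&=\lambda(A+B)+\eta(A-5B)-\beta d(p,x)\\
&\leq\lambda(\bar c-\tau(p))-\beta d(p,x).
\end{align*}
As $p\in\bar H^-$, the last expression is at most $\bar\Phi^-_\lambda(x)\leq\bar T^-(x)$.
\end{proof}

\section{A polynomial family of gates}\label{sec:few}

This section proves the following statement.

\begin{lemma}\label{lem:family}
In $O^*(n^{O(M)})$ time, we can compute a set $\mathcal G$ of gates such that every path with at least two nodes is fitted by some gate in $\mathcal G$.
\end{lemma}

We fix such a path $H$, of length $L$, and construct a fitting gate that has a short description. The set $\mathcal G$ is then obtained by trying all short descriptions.

\subsection{Choosing the edge}

We regard each edge as a one-way segment of its length. This extends $d$ to points inside edges and preserves the triangle inequality. Put $\Lambda=\lceil\log(24n)\rceil$ and $R=2M+2$. Divide every edge of $G$ into $M2^{\Lambda+2}$ equal parts, and let $W$ consist of the nodes and the division points. The set $W$ does not depend on $H$, and $2^{\Lambda+1}\leq|W|\leq n^{O(1)}$. The word \emph{node} still refers only to members of $V$.

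For $t\in[0,L]$, let $H(t)$ be the point at position $t$ on $H$. Set $H(t)=H(0)$ for $t<0$ and $H(t)=H(L)$ for $t>L$. Then $d(H(s),H(t))\leq t-s$ whenever $s\leq t$. The \emph{lens} of an interval $[s,t]$ is
\[
S(s,t)=\{h\in W: d(H(s),h)+d(h,H(t))\leq2(t-s)\}.
\]
For $[s,t]\subseteq[s',t']$ and $h\in W$, the triangle inequality gives
\begin{equation}\label{eq:absorb}
d(H(s),h)+d(h,H(t))\leq(t-s)+(t'-s')\quad\Longrightarrow\quad h\in S(s',t').
\end{equation}
In particular, $S(s,t)\subseteq S(s',t')$.

Let $r_0$ be the power of two, possibly with negative exponent, in $[L/(2M),L/M)$. Put $r_j=r_0/2^j$ for all integers $j$. Consecutive points of $W$ on $H$ are at most $L/(M2^{\Lambda+2})\leq2r_{\Lambda+2}$ apart. Every interval of at least this length therefore contains some $t$ with $H(t)\in W$, and so has a nonempty lens.

Call an edge $e$ of $H$ \emph{eligible} if $\ell(e)\geq L/(6n)$ and its interior contains a position in $[L/3,2L/3]$. Its midpoint $c$ then lies in $[L/6,5L/6]$. Let $J\geq0$ be the integer with
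\begin{equation}\label{eq:J}
Mr_J\leq\ell(e)/2<2Mr_J.
\end{equation}
It exists because $\ell(e)/2<L\leq2Mr_0$. Moreover, $J\leq\Lambda$ because $2Mr_J>L/(12n)>Mr_0/(12n)$. The \emph{cells} of $e$ are the intervals
\[
I_{j,i}=[c+ir_j,\;c+(i+1)r_j],\qquad 0\leq j\leq J,\quad -R\leq i<R.
\]
Their number $N$ is at most $2R(\Lambda+1)\leq2R\log|W|$.

Let $S_{j,i}$ be the lens of $I_{j,i}$. We also define a set $Y_{j,i}\supseteq S_{j,i}$. For $j=0$ it is $W$. For $j\geq1$ it is a smallest lens $S(t-8r_j,t+8r_j)$ with $t$ in the middle half of $I_{j,i}$. We will name a point of $S_{j,i}$ using about $\log(|Y_{j,i}|/|S_{j,i}|)$ bits.

\begin{lemma}\label{lem:average}
Some eligible edge satisfies $\sum_{j,i}\log(|Y_{j,i}|/|S_{j,i}|)\leq1682R\log|W|$.
\end{lemma}
\begin{proof}
For $j\leq\Lambda+2$, let $\varphi_j(t)=\log|S(t-r_j,t+r_j)|$. This function is piecewise constant in $t$, is nonincreasing in $j$, and takes values in $[0,\log|W|]$. Hence the functions $\Delta_j=\varphi_{j-3}-\varphi_{j+2}$ are nonnegative, and telescoping gives
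\begin{equation}\label{eq:telescope}
\sum_{j=1}^{\Lambda}\Delta_j(t)\leq5\log|W|\qquad\text{for every }t.
\end{equation}

Let $Z$ be the set of positions in $[L/3,2L/3]$ that lie inside eligible edges. The edges of $H$ shorter than $L/(6n)$ have total length at most $L/6$, so $Z$ has measure at least $L/6$. For $z\in Z$, let $F(z)$ be the sum in the statement for the edge containing $z$, restricted to $j\geq1$.

Consider a cell $I_{j,i}$ of this edge with $j\geq1$, and let $t$ lie in its middle half. The cell contains $[t-r_{j+2},t+r_{j+2}]$, and $8r_j=r_{j-3}$. Therefore $\log(|Y_{j,i}|/|S_{j,i}|)\leq\Delta_j(t)$. For fixed $j$, the middle halves are disjoint and have length $r_j/2$. They lie within $2Rr_j$ of $z$, since $|z-c|<2Mr_j$ by \eqref{eq:J}. It follows that
\[
F(z)\leq\sum_{j=1}^{\Lambda}\frac2{r_j}\int_{z-2Rr_j}^{z+2Rr_j}\Delta_j(t)\,dt.
\]
We have $2Rr_j\leq Rr_0\leq3L$ for $j\geq1$. Changing the order of integration and applying \eqref{eq:telescope}, we obtain
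\[
\int_ZF(z)\,dz\leq8R\int_{-3L}^{4L}\sum_{j=1}^\Lambda\Delta_j(t)\,dt\leq280RL\log|W|.
\]
Thus $F(z)\leq1680R\log|W|$ for some $z\in Z$. The cells with $j=0$ add at most $2R\log|W|$.
\end{proof}

\subsection{Choosing and naming the landmarks}

We select points from the lenses by standard pairwise independent hashing. Identify $W$ with a subset of $\{0,\dots,q-1\}$, where $q\leq2|W|$ is prime. Each pair $(a,a')$ of residues defines an ordering of $W$ by increasing $(ah+a')\bmod q$, with ties broken by $h$. For $\emptyset\neq S\subseteq Y\subseteq W$, let $\rank(S,Y)\geq1$ be the position within $Y$ of the first element of $S$.

\begin{lemma}\label{lem:hash}
If $(a,a')$ is uniformly random, then $\mathbb E[\log\rank(S,Y)]\leq\log(|Y|/|S|)+6$.
\end{lemma}
\begin{proof}
We claim that $\Pr[\rank(S,Y)>2s^2|Y|/|S|]\leq2/s$ for all real $s\geq1$. This is trivial when $s\geq|S|$. Otherwise, call $h$ \emph{low} if $(ah+a')\bmod q<\lceil sq/|S|\rceil$. These events are pairwise independent, and each has probability between $s/|S|$ and $2s/|S|$. By Chebyshev's inequality, $S$ has no low element with probability at most $1/s$. By Markov's inequality, $Y$ has more than $2s^2|Y|/|S|$ low elements with probability at most $1/s$. This proves the claim. Substituting $s=2^y$ gives
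\[
\mathbb E[\log\rank(S,Y)]-\log(|Y|/|S|)\leq1+2\int_0^\infty\min\{1,2^{1-y}\}\,dy<6.\qedhere
\]
\end{proof}

Fix an edge $e$ given by Lemma~\ref{lem:average}. By Lemma~\ref{lem:hash}, linearity of expectation and the bound on $N$, some ordering satisfies
\begin{equation}\label{eq:budget}
\prod_{j,i}\rank(S_{j,i},Y_{j,i})\leq|W|^{1700R}.
\end{equation}
Fix this ordering, and let the \emph{landmark} $h_{j,i}$ be the first element of $S_{j,i}$.

The sets $Y_{j,i}$ depend on the unknown path $H$. We replace them with sets that can be computed from the landmarks at the previous scale. Put $X_{0,i}=W$. For $j\geq1$ and $i'=\lfloor i/2\rfloor$, put
\[
X_{j,i}=\{h\in W: d(h_{j-1,i'-1},h)+d(h,h_{j-1,i'+1})\leq11r_j\}.
\]
Both landmarks exist, since $-R/2\leq i'<R/2$.

\begin{lemma}\label{lem:decode}
For every cell, $S_{j,i}\subseteq X_{j,i}\subseteq Y_{j,i}$.
\end{lemma}
\begin{proof}
Assume $j\geq1$ and write $r=r_j$. The cells $I_{j-1,i'-1}$, $I_{j-1,i'}$ and $I_{j-1,i'+1}$ are consecutive intervals $[t_0,t_1]$, $[t_1,t_2]$ and $[t_2,t_3]$ of length $2r$, and $I_{j,i}$ is one half of the middle one. Let $h^-$ and $h^+$ be the landmarks of the outer two. By the definition of a lens, each of
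\[
d(H(t_0),h^-),\quad d(h^-,H(t_1)),\quad d(H(t_2),h^+),\quad d(h^+,H(t_3))
\]
is at most $4r$.

If $h\in S_{j,i}$, then $d(H(t_1),h)+d(h,H(t_2))\leq3r$. Hence $d(h^-,h)+d(h,h^+)\leq11r$ and $h\in X_{j,i}$.

If $h\in X_{j,i}$, then $d(H(t_0),h)+d(h,H(t_3))\leq19r$. The interval $[t_0,t_3]$ has length $6r$ and lies in the interval of length $16r$ that defines $Y_{j,i}$. Since $19\leq6+16$, \eqref{eq:absorb} gives $h\in Y_{j,i}$.
\end{proof}

Let $\pi_{j,i}$ be the position of $h_{j,i}$ within $X_{j,i}$. By Lemma~\ref{lem:decode}, $\pi_{j,i}\leq\rank(S_{j,i},Y_{j,i})$. Given $r_0$ and the ordering, these positions determine all the landmarks, one scale after another.

\subsection{Building the gate}

Every node $p$ of $H$ satisfies $Mr_J\leq\ell(e)/2\leq|\tau(p)-c|<2Mr_0$. Hence there is a unique pair $(j,i)$ with $0\leq j\leq J$, $M\leq i<2M$ and
\[
ir_j\leq|\tau(p)-c|<(i+1)r_j.
\]
Let $\mathcal O^-$ and $\mathcal O^+$ be the sets of pairs that arise from the nodes of $H^-$ and $H^+$, respectively. With $A_{j,i}=(\lambda(i+1)+3\beta)r_j$, define
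\begin{equation}\label{eq:gate}
\begin{aligned}
T^-(x)&=\max_{(j,i)\in\mathcal O^-}\{A_{j,i}-\beta d(h_{j,-i-2},x)\},\\
T^+(x)&=\max_{(j,i)\in\mathcal O^+}\{A_{j,i}-\beta d(x,h_{j,i+1})\}.
\end{aligned}
\end{equation}
Each node is thus represented by the landmark of the next cell outwards from $e$. This offset lets us use the triangle inequality in the direction of travel.

\begin{lemma}\label{lem:fits}
The gate $(e,T^-,T^+)$ fits $H$.
\end{lemma}
\begin{proof}
The condition on $c$ holds because $e$ is eligible. We verify the bounds on $T^-$, as those on $T^+$ follow by reversing all edges. Let $p\in H^-$ give rise to the pair $(j,i)$. Write $r=r_j$, $s=c-(i+2)r$ and $h=h_{j,-i-2}\in S(s,s+r)$. Let $x\in V$.

Since $s+r<\tau(p)\leq s+2r$, we have $d(h,p)\leq d(h,H(s+r))+r\leq3r$. Therefore
\[
A_{j,i}-\beta d(h,x)\geq\lambda(i+1)r-\beta d(p,x)\geq\lambda(c-\tau(p))-\beta d(p,x).
\]
As $p$ is arbitrary, $T^-\geq\Phi^-_\lambda$.

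Now let $p^*$ be the first node of $H$ with $\tau(p^*)\geq s$. Then $\tau(p^*)\leq\tau(p)\leq c-ir$, so $p^*\in H^-$. The point $H(s)$ is either $p^*$ or an interior point of the one-way edge entering $p^*$. In both cases, $d(p^*,x)\leq d(H(s),x)\leq2r+d(h,x)$. Using $\lambda+5\beta\leq6\beta\leq\eta i$, we obtain
\[
A_{j,i}-\beta d(h,x)\leq(\lambda i+\lambda+5\beta)r-\beta d(p^*,x)
\leq\lambda'(c-\tau(p^*))-\beta d(p^*,x).
\]
Hence $T^-\leq\Phi^-_{\lambda'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
The gate \eqref{eq:gate} can be computed in polynomial time from $e$, $r_0$, $J$, the ordering, the sets $\mathcal O^\pm$ and the positions $\pi_{j,i}$. There are polynomially many choices for the first four items, because $r_0$ is a power of two between $1/(2M)$ and the total edge length of $G$. There are at most $2^N$ choices for $\mathcal O^\pm$.

By \eqref{eq:budget}, the product of the $N$ positions is at most $B=|W|^{1700R}$. The number of sequences of positive integers with this property is at most
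\[
\sum_{\pi_1,\dots,\pi_N\geq1}\Bigl(\frac{B}{\pi_1\cdots\pi_N}\Bigr)^2=B^2\Bigl(\sum_{m\geq1}m^{-2}\Bigr)^N\leq B^22^N=n^{O(M)},
\]
and depth-first search lists them. We try every description, discard those in which a position exceeds the size of its set $X_{j,i}$, and put the resulting gates in $\mathcal G$. By Lemma~\ref{lem:fits}, $\mathcal G$ contains a gate that fits $H$.
\end{proof}

\section{Finding a central direct path}\label{sec:algorithm}

We first show that coverage interacts only locally across a join. Let $K=\lceil2\beta\rho/\gamma\rceil+1$. For a line $Q$, let $\first(Q)$ and $\last(Q)$ be the sequences of its first $K$ and last $K$ stops. If $Q$ has fewer than $K$ stops, both sequences contain all of them. The next lemma adapts the pruning argument of \citet{PM2026}.

\begin{lemma}\label{lem:value}
If $Q=Q_1eQ_2$ is a $\beta$-direct line, then
\[
\val(Q)=\val(Q_1)+\val(Q_2)+b(e)-w\bigl(\mathcal N_\rho[\last(Q_1)]\cap\mathcal N_\rho[\first(Q_2)]\bigr).
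\]
\end{lemma}
\begin{proof}
Suppose that a stop $x$ of $Q_1$ and a stop $y$ of $Q_2$ cover a common node. Then $d(x,y)\leq2\rho$, so $\ell_Q(x,y)\leq2\beta\rho<K\gamma$. Consecutive stops are at least $\gamma$ apart along $Q$. Hence $x$ belongs to $\last(Q_1)$ and $y$ to $\first(Q_2)$. The identity follows by inclusion--exclusion.
\end{proof}

Let $\xi=\eta/(2n)$. Let $\mathcal B$ consist of $0$ and the powers $(1+\xi)^i$, $i\geq0$, that are at most twice the total edge length of $G$. A \emph{signature} consists of
\begin{itemize}
\item a first node and a last node;
\item two elements $g_{\rm in},g_{\rm out}$ of $\mathcal G\cup\{\bot\}$;
\item a length bound $\sigma\in\mathcal B$;
\item two sequences of at most $K$ nodes.
\end{itemize}
A line $Q$ \emph{matches} the signature if it has the given end nodes, follows $g_{\rm in}$, precedes $g_{\rm out}$, has length at most $\sigma$, and has the two sequences as $\first(Q)$ and $\last(Q)$. The symbol $\bot$ imposes no condition. A line may match several signatures.

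Algorithm~\ref{alg:main} repeatedly joins the stored lines and then keeps one best line for each signature.

\begin{algorithm}[!htb]
\caption{Finding central direct lines}\label{alg:main}
\begin{algorithmic}[1]
\Input Graph $G$, populations $w$, rewards $b$, and parameters $\alpha,\varepsilon,\rho,\gamma$.
\Output A set $\mathcal P$ of $(1+\varepsilon)\alpha$-direct lines.
\State compute all distances and the set $\mathcal G$ of Lemma~\ref{lem:family}
\State $\mathcal P\gets$ all lines with one node, with and without a stop
\For{$m=2,\dots,n$}
\State $\mathcal Q\gets\mathcal P\cup\{Q_1eQ_2: Q_1,Q_2\in\mathcal P,\ e\in E,\ Q_1eQ_2\text{ is a $\beta$-direct line}\}$
\State $\mathcal P\gets\emptyset$
\For{each signature matched by a line in $\mathcal Q$}\Comment{pruning}
\State add to $\mathcal P$ a matching line of $\mathcal Q$ with the highest value
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

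\begin{theorem}\label{thm:general}
Let $G$ be a directed or undirected graph with positive integer edge lengths, and let $\alpha\geq1$ and $\varepsilon\in(0,1]$. In $O^*(n^{O(\alpha/\varepsilon+\alpha\rho/\gamma)})$ time, we can deterministically compute a set $\mathcal P$ of $(1+\varepsilon)\alpha$-direct lines with the following property. For every $\alpha$-direct line $P$, some $Q\in\mathcal P$ has the same first and last nodes as $P$ and satisfies
\[
\val(Q)\geq\val(P),\qquad\ell(Q)\leq(1+\varepsilon)\ell(P).
\]
\end{theorem}
\begin{proof}
We use Algorithm~\ref{alg:main}. There are at most $n^2(|\mathcal G|+1)^2|\mathcal B|(n+1)^{2K}$ signatures. Directness, matching and values can all be evaluated in polynomial time, so the running time is as stated. Every stored line is $\beta$-direct.

Fix an $\alpha$-direct line $P$ and split it recursively. Whenever a piece $H$ has at least two nodes, choose a gate in $\mathcal G$ that fits it, and split it into $H^-$ and $H^+$. All pieces are $\alpha$-direct lines, with the stops inherited from $P$.

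We assign a signature to each piece $H$. Its end nodes and stop sequences are those of $H$. Its gates $g_{\rm in}$ and $g_{\rm out}$ are the ones used to cut the edges of $P$ immediately before and after $H$, with $\bot$ at the ends of $P$. Observe that if $g_{\rm out}$ was chosen for the piece $\bar H$, then $H$ is a final subpath of $\bar H^-$. The symmetric statement holds for $g_{\rm in}$.

The length bound is $\sigma(H)=0$ if $H$ is a single node. If $H=H^-eH^+$, then $\sigma(H)$ is the least power of $1+\xi$ that is at least $\sigma(H^-)+\ell(e)+\sigma(H^+)$. By induction,
\begin{equation}\label{eq:length}
\sigma(H)\leq(1+\xi)^{|H|-1}\ell(H)\leq(1+\eta)\ell(H).
\end{equation}
In particular, $\sigma(H)\in\mathcal B$.

Call the initialisation round $1$ and the iteration with index $m$ round $m$. We claim that from the end of round $|H|$ onwards, $\mathcal P$ contains a line that matches the signature of $H$ and has value at least $\val(H)$. Pruning never lowers the best value available for a signature, so it suffices to produce such a line in round $|H|$.

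A piece with one node matches its own signature, by the observation after \eqref{eq:fit}. Let $H=H^-eH^+$, and let $Q_1$ and $Q_2$ be the lines supplied by induction for $H^-$ and $H^+$. Put $Q=Q_1eQ_2$.
\begin{itemize}
\item By Lemma~\ref{lem:join}, $Q$ is a $\beta$-direct path.
\item If both $Q_1$ and $Q_2$ have stops, then the last stop of $Q_1$ and the first stop of $Q_2$ are consecutive stops of $H$. Hence $Q$ is a line.
\item By \eqref{eq:length} and Lemma~\ref{lem:inherit}, $Q$ follows the gate $g_{\rm in}$ of $H$ and precedes its gate $g_{\rm out}$.
\item We have $\ell(Q)\leq\sigma(H^-)+\ell(e)+\sigma(H^+)\leq\sigma(H)$.
\item The two stop sequences of a concatenation are determined by those of its parts. Hence $\first(Q)=\first(H)$ and $\last(Q)=\last(H)$.
\end{itemize}
Thus $Q$ is generated and matches the signature of $H$. Lemma~\ref{lem:value} applies to both $Q$ and $H$, with the same last two terms, so $\val(Q)\geq\val(H)$. This proves the claim. The case $H=P$, together with \eqref{eq:length}, proves the theorem.
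\end{proof}

\begin{theorem}\label{thm:central}
Let $\alpha\geq1$ and $\varepsilon,\delta\in(0,1]$, and let $C^\star$ be the optimal value of Problem~\eqref{eq:problem}.
\begin{enumerate}
\item[(a)] On any directed or undirected graph with positive integer lengths, a $(1+\varepsilon)\alpha$-direct path $Q$ with $C_k(Q)\geq C^\star$ can be found in $O^*(n^{O(\alpha/\varepsilon+\alpha k)})$ time.
\item[(b)] If the graph is undirected, then for any $k>0$, a $(1+\varepsilon)\alpha$-direct path $Q$ with $C_{(1+\delta)k}(Q)\geq C^\star$ can be found in $O^*(n^{O(\alpha/\varepsilon+\alpha/\delta)})$ time.
\end{enumerate}
Both statements also hold for closed reach centrality.
\end{theorem}
\begin{proof}
Set $b(v)=-w(v)$ on nodes and $b=0$ on edges. For closed centrality, set $b=0$ everywhere. The value of any line is then at most the centrality of its path at radius $\rho$. Let $P$ be an optimal path. By Theorem~\ref{thm:general}, it suffices to turn $P$ into a line of value at least $C^\star$.

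For (a), take $\gamma=1$ and $\rho=k$, and make every node a stop. For (b), take $\gamma=\delta k$ and $\rho=(1+\delta)k$. Make the first node a stop, walk along $P$, and mark a node whenever its distance from the latest stop is at least $\gamma$. Every node of $P$ is within $\delta k$ of a stop, so the stops cover $\mathcal N_k[P]$ at radius $\rho$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:general}, the termini may also be prescribed, and a budget on the length of the route may be imposed up to a factor $1+\varepsilon$.
\end{remark}

\section{The case of an exact detour limit}\label{sec:hard}

We now show that the slack $\varepsilon$ cannot be removed and that its effect on the exponent is unavoidable. We reduce from CLIQUE, which asks whether a simple graph $\Gamma$ on $\{1,\dots,m\}$ has a clique of size $\kappa$. This problem is NP-complete. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(\kappa)m^{o(\kappa)}$ for any computable $f$ \citep{Chen2006}.

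Let $1<\alpha\leq\kappa$ and $\mu=\lceil2\alpha/(\alpha-1)\rceil$. We construct an undirected graph $G$ with unit lengths and populations.
\begin{itemize}
\item Create \emph{junctions} $v_0,\dots,v_{5\kappa}$. \emph{Layer} $i$ joins $v_{i-1}$ to $v_i$ by internally disjoint paths of length $2\mu$, called \emph{lanes}. Each of the first $\kappa$ and last $\kappa$ layers has $m$ lanes, and every other layer has one.
\item For $1\leq i,j\leq\kappa$, let $x_{i,a}$ be the midpoint of lane $a$ in layer $i$, and let $y_{j,a'}$ be the midpoint of lane $a'$ in layer $4\kappa+j$. Along the lanes, they are at distance $D_{ij}=2\mu(4\kappa+j-i)\in[6\kappa\mu,10\kappa\mu]$.
\item These two midpoints \emph{conflict} if $i=j$ and $a\neq a'$, or if $i\neq j$ and $\{a,a'\}$ is not an edge of $\Gamma$. Join each conflicting pair by a new path, called a \emph{link}, of length $L_{ij}=\lceil(D_{ij}-(\alpha-1)\mu)/\alpha\rceil$.
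\item Let $n_0$ be the number of nodes created so far. Attach $n_0+1$ leaves to each junction, and put $\Theta=(5\kappa+1)(n_0+1)$.
\end{itemize}
The choice of $\mu$ and the assumption $\alpha\leq\kappa$ give
\begin{equation}\label{eq:link}
5\kappa\mu\leq D_{ij}-(\alpha-1)\mu\leq\alpha L_{ij}<D_{ij}-(\alpha-1)\mu/2.
\end{equation}
Let $\vec G$ be obtained by orienting all lanes and links towards the later layers, while the edges to the leaves remain two-way.

\begin{lemma}\label{lem:reduction}
Consider either $\vec G$, or $G$ with $\kappa\geq\alpha^2$. Let $0\leq\varepsilon\leq(\alpha-1)/(20\kappa)$. If $\Gamma$ has a clique of size $\kappa$, then some $\alpha$-direct path $P$ has $C_1(P)\geq\Theta$. Conversely, if some $(1+\varepsilon)\alpha$-direct path $Q$ has $C_1(Q)\geq\Theta$, then $\Gamma$ has such a clique.
\end{lemma}
\begin{proof}
$\Longrightarrow$ Given a clique $a_1,\dots,a_\kappa$, let $P$ run along lanes from $v_0$ to $v_{5\kappa}$, using lane $a_i$ in layers $i$ and $4\kappa+i$. It covers all the leaves and contains no conflicting pair. Orienting edges cannot reduce distances, so it suffices to verify directness in $G$. Let $x$ come before $y$ on $P$, and let $U$ be a shortest path between them. There are three cases.
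\begin{enumerate}
\item If $U$ contains no link, then $\ell(U)\geq\ell_P(x,y)$.
\item If $U$ contains at least two links, then $\alpha\ell(U)\geq10\kappa\mu=\ell(P)$ by \eqref{eq:link}.
\item Suppose that $U$ contains exactly one link, of length $L_{ij}$. One end of this link is the midpoint of a lane not used by $P$. Hence the remainder of $U$ has length $z\geq\mu$, and
\[
\ell_P(x,y)\leq D_{ij}+z\leq\alpha L_{ij}+(\alpha-1)\mu+z\leq\alpha(L_{ij}+z)=\alpha\ell(U).
\]
\end{enumerate}

$\Longleftarrow$ A path that misses a junction has centrality at most $5\kappa(n_0+1)+n_0<\Theta$. Hence $Q$ visits every junction. We claim that its subpath between any two consecutive junctions is a lane. In $\vec G$, this holds because a path that uses a link misses $v_{2\kappa}$. In $G$, that subpath has length at most
\[
(1+\varepsilon)\alpha\cdot2\mu\leq4\alpha\mu<5\kappa\mu/\alpha,
\]
so by \eqref{eq:link} it is too short to contain a link.

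Thus $Q$ contains a path along lanes between $v_0$ and $v_{5\kappa}$. If two of its midpoints were in conflict, directness and \eqref{eq:link} would give
\[
D_{ij}\leq(1+\varepsilon)\alpha L_{ij}<D_{ij}+\varepsilon D_{ij}-(\alpha-1)\mu/2\leq D_{ij},
\]
which is impossible. The lanes used in layers $i$ and $4\kappa+i$ therefore have the same label, and the $\kappa$ labels form a clique.
\end{proof}

\begin{theorem}\label{thm:hard}
The following statements hold for unit lengths, unit populations and $k=1$. In (b) and (c), $f$ is any computable function.
\begin{enumerate}
\item[(a)] For every fixed rational $\alpha>1$, Problem~\eqref{eq:problem} is NP-hard on undirected graphs.
\item[(b)] Under ETH, for every fixed rational $\alpha>1$, the guarantee of Theorem~\ref{thm:central}(a) cannot be achieved on undirected graphs in $f(\varepsilon)n^{o(1/\varepsilon)}$ time.
\item[(c)] Under ETH, for $\varepsilon=1/40$, this guarantee cannot be achieved on directed graphs in $f(\alpha)n^{o(\alpha)}$ time.
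\end{enumerate}
\end{theorem}
\begin{proof}
The constructed graphs have $O(\mu\kappa^4m^2)$ nodes. For (a) and (b), $\mu$ is constant, and instances with $\kappa<\alpha^2$ can be solved by enumeration. For the remaining instances, apply Lemma~\ref{lem:reduction} to $G$ with $\varepsilon=0$ and $\varepsilon=(\alpha-1)/(20\kappa)$, respectively. For (c), apply it to $\vec G$ with $\alpha=\kappa\geq2$, noting that $\mu\leq4$ and $1/40\leq(\alpha-1)/(20\kappa)$. An algorithm as in (b) or (c) would decide CLIQUE in $f'(\kappa)m^{o(\kappa)}$ time for some computable $f'$.
\end{proof}

\section{Connections to closeness centrality, smooth paths and embeddings}\label{sec:connections}

The \emph{eccentricity} of a path is the largest distance from a node of the graph to the path. As in \citet{PM2026}, it can be minimised by searching for the smallest radius at which the closed neighbourhood is all of $V$.

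\begin{corollary}
Let $G$ be connected and undirected, let $\delta\in(0,1]$, and let $k^\star$ be the least eccentricity of an $\alpha$-direct path. A $(1+\varepsilon)\alpha$-direct path of eccentricity at most $(1+\delta)k^\star$ can be found in $O^*(n^{O(\alpha/\varepsilon+\alpha/\delta)})$ time.
\end{corollary}
\begin{proof}
The value $k^\star$ is a distance between two nodes. For each such distance $k$, apply Theorem~\ref{thm:central} with closed centrality and unit populations, using part (a) if $k=0$ and part (b) otherwise. When $k=k^\star$, the resulting path covers $V$ at radius $(1+\delta)k^\star$. Return the path with the least eccentricity.
\end{proof}

In the shortest smooth path problem, directness is measured by the free-flow travel times $\ell$. The objective is a second, unrelated edge cost, such as the travel time in current traffic. Although the problem is strongly NP-complete \citep{Zeitz2022}, any fixed slack in a fixed stretch limit makes the optimal cost attainable.

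\begin{corollary}
Let $G$ be a directed graph with positive integer lengths and arbitrary edge costs, and let $t$ be reachable from $s$. In $O^*(n^{O(\alpha/\varepsilon)})$ time, we can find a $(1+\varepsilon)\alpha$-direct path from $s$ to $t$ that costs no more than any $\alpha$-direct path from $s$ to $t$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:general} with $w=0$, $\rho=0$ and $\gamma=1$. Give each node reward zero and each edge the negative of its cost.
\end{proof}

Finally, consider embedding a finite metric into the real line after discarding some points as outliers. For unweighted graphs that admit distortion $\alpha$ with $\kappa$ outliers, \citet{CS2020} obtain distortion $O(\alpha^{13})$ with $O(\alpha^6\kappa\log^{5/2}n)$ outliers. Their running time is polynomial for all $\alpha$. When $\alpha$ is constant, we can handle every metric with no additional outliers.

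\begin{corollary}
Given an $n$-point metric with nonnegative weights on its points, we can find in $O^*(n^{O(\alpha/\varepsilon)})$ time a subset and an embedding of it into the line with distortion at most $(1+\varepsilon)\alpha$. The subset weighs at least as much as every subset that embeds with distortion at most $\alpha$.
\end{corollary}
\begin{proof}
Scale the distances to integers and use them as the lengths of a complete graph. Scale an embedding of distortion at most $\alpha$ so that it contracts no distance and expands none by more than $\alpha$. Listing the embedded points from left to right then gives an $\alpha$-direct path. Conversely, mapping each node of a $\beta$-direct path to its position along the path is an embedding of distortion at most $\beta$. Apply Theorem~\ref{thm:general} with the weights as node rewards, zero edge rewards, $w=0$, $\rho=0$ and $\gamma=1$.
\end{proof}

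\section{Conclusion}\label{sec:conclusion}

For fixed reach on unweighted graphs, the optimal coverage under any constant detour limit can be matched in polynomial time if the limit may be exceeded by a fixed fraction. The same holds for arbitrary lengths and reach on undirected graphs if the reach may also grow by a fixed fraction. If the detour limit must be met exactly, every fixed $\alpha>1$ leads to an NP-hard problem. The tractability of central paths therefore extends well beyond shortest paths, but only when some tolerance is allowed.

The constant in our exponent is very large, and we make no claim about practical running times. It would be valuable to know whether gates can be generated on demand in real street networks. It also remains open to us whether the same guarantee is achievable for ring routes, or for a fixed number of direct routes with overlapping catchments.

\begin{thebibliography}{99}

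\bibitem[Abraham et~al.(2013)]{Abraham2013}
Abraham, I., Delling, D., Goldberg, A.~V., and Werneck, R.~F. (2013). Alternative routes in road networks. \emph{ACM Journal of Experimental Algorithmics}, 18.

\bibitem[Chen et~al.(2006)]{Chen2006}
Chen, J., Huang, X., Kanj, I.~A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72(8):1346--1367.

\bibitem[Chen et~al.(2026)]{Chen2026}
Chen, L.-H., Foucaud, F., Hung, L.-J., Klasing, R., Lorieau, L., and Rossmanith, P. (2026). Polynomial pathwidth for graphs vertex-coverable by few shortest paths and algorithms for quasi-shortest path covers. arXiv:2610.30458.

\bibitem[Chubarian and Sidiropoulos(2020)]{CS2020}
Chubarian, K. and Sidiropoulos, A. (2020). Computing bi-Lipschitz outlier embeddings into the line. arXiv:2002.10039.

\bibitem[Delling et~al.(2018)]{Delling2018}
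Delling, D., Schieferdecker, D., and Sommer, C. (2018). Traffic-aware routing in road networks. In \emph{Proceedings of ICDE 2018}.

\bibitem[Dragan and Leitert(2017)]{DL2017}
Dragan, F.~F. and Leitert, A. (2017). On the minimum eccentricity shortest path problem. \emph{Theoretical Computer Science}, 694:66--78.

\bibitem[Fakcharoenphol et~al.(2004)]{FRT2004}
Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences}, 69(3):485--497.

\bibitem[Matsypura et~al.(2023)]{Matsypura2023}
Matsypura, D., Veremyev, A., Pasiliao, E.~L., and Prokopyev, O.~A. (2023). Finding the most degree-central walks and paths in a graph: Exact and heuristic approaches. \emph{European Journal of Operational Research}, 308(3):1021--1036.

\bibitem[McShane(1934)]{McShane1934}
McShane, E.~J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40(12):837--842.

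\bibitem[Mendel and Naor(2007)]{MN2007}
Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. \emph{Journal of the European Mathematical Society}, 9(2):253--275.

\bibitem[Nayyeri and Raichel(2015)]{NR2015}
Nayyeri, A. and Raichel, B. (2015). Reality distortion: Exact and approximate algorithms for embedding into the line. In \emph{Proceedings of FOCS 2015}.

\bibitem[Nayyeri and Raichel(2017)]{NR2017}
Nayyeri, A. and Raichel, B. (2017). A treehouse with custom windows: Minimum distortion embeddings into bounded treewidth graphs. In \emph{Proceedings of SODA 2017}.

\bibitem[Phosavanh and Matsypura(2025)]{PM2025}
Phosavanh, J. and Matsypura, D. (2025). Centrality of shortest paths: Algorithms and complexity results. \emph{INFORMS Journal on Computing}. doi:10.1287/ijoc.2024.0945.

\bibitem[Phosavanh and Matsypura(2026)]{PM2026}
Phosavanh, J. and Matsypura, D. (2026). Designing efficient and reachable routes: The $k$-step-central shortest path problem. arXiv:2606.14128.

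\bibitem[Zeitz(2022)]{Zeitz2022}
Zeitz, T. (2022). Fast computation of shortest smooth paths and uniformly bounded stretch with Lazy RPHAST. In \emph{Proceedings of SEA 2022}, LIPIcs 233, 3:1--3:18.

\end{thebibliography}

\end{document}
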